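# Noisy Label Learning When Every Label Is Instance-Dependent: The Exact Limit of Crowd Wisdom

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd of annotators is known to identify the ground-truth classifier when most instances share fixed confusion matrices and the rest are outliers. We determine when a crowd can do so if *every* instance has its own confusion matrices and receives a single label. Each annotator's confusion matrix is an unknown smooth function of some unobserved difficulty factors, which may be shared or private. No parametric form is assumed. Under density and scattering conditions on the class posteriors, we prove that a $K$-class classifier is generically identifiable if and only if some group of $c$ annotators is sensitive to fewer than $(c-1)(K-1)$ factors in total. Without such a group, identifiability fails even if the confusion functions are revealed. With one, it survives any proportion of outliers below one that avoid a set of measure zero. We also give a maximum-volume criterion whose error, at almost every instance, is linear in the error of estimating the noisy label distributions. The analysis rests on a rigidity theorem: the crowd's label distributions sweep out a ruled set, and this set generically has only one ruling.

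## 1 Introduction

The confusion matrix model writes the distribution of a noisy label as a stochastic matrix times the class posterior. If the matrix is the same for all instances, learning the posterior is a nonnegative matrix factorization (NMF) problem whose identifiability is well understood [2, 3]. In practice, blur, lighting and clutter change the mistakes that annotators make, and they affect different annotators differently.

Nguyen, Ibrahim and Fu [1] treated instance-dependent labels as sparse outliers. They showed that a sparsity prior cannot expose these outliers with one annotator, whereas several annotators confine the remaining data to a low-dimensional subspace. They left open how to handle labels that are all instance-dependent, and how to learn the instance-dependent confusions themselves. Other guarantees for such noise use anchor regions [7, 10], three conditionally independent labels per item [11], or an observed variable that is known not to affect the noise [13].

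**Contributions.** We address both questions of [1] in a nonparametric model.

*(i) An Exact Criterion.* We give a necessary and sufficient condition for generic identifiability, for every pattern of shared and private difficulty factors (Theorems 2.2 and 3.5). The condition is the same whether or not the confusion functions are known. The annotators who certify it also have their confusion matrices identified instance by instance.

*(ii) Stable Recovery from One Label per Item.* We turn any uniformly accurate estimate of the noisy label distributions into an estimate of the classifier, losing only a constant factor at almost every instance (Theorem 3.6). The criterion uses no model of the confusions and does not need the number of factors.

**Notation.** We write $k=K-1$, where $K\ge2$, and $\Delta$ for the probability simplex in $\mathbb R^K$. Further conventions are in Appendix A.

## 2 Problem Statement

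**The Confusion Model and Learning Goal.** Instances $x$ are drawn from a distribution on a Borel set $\mathcal X\subseteq\mathbb R^D$. The ground-truth classifier $f^\natural(x)\in\Delta$ is the class posterior. Annotator $m\in[M]$ draws a label from $g_m(x)\in\Delta$, and $g(x)\in\mathbb R^{MK}$ stacks these vectors. If each item goes to one randomly chosen annotator, the data determine the law of $x$ and the function $g$, and nothing more. Our goal is to recover $f^\natural$ from these.

Each instance has unobserved difficulty factors $z^\natural(x)\in Z=[0,1]^d$. Annotator $m$ is sensitive to a subset $J_m\subseteq[d]$ of them. The model is
$$
g(x)=W(z^\natural(x))\,f^\natural(x)\quad(x\notin\mathcal I),\qquad W(z)=[A_1(z)^\top,\dots,A_M(z)^\top]^\top, \tag{1}
$$
where $A_m(z)$ depends only on the coordinates in $J_m$. On the outlier set $\mathcal I$, which has probability less than one, $g$ is arbitrary. The maps $z^\natural$ and $f^\natural$ need only be measurable. All of $W,z^\natural,f^\natural,\mathcal I$ are unknown. The model of [1] is the case $d=0$.

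**Definition 2.1.** A *crowd* is a tuple of $C^1$ maps $A_m:\mathbb R^{J_m}\to\mathbb R^{K\times K}$ with unit column sums that are nonnegative and invertible on $Z$.

Let $\mathcal P$ be the space of tuples $(P_m)$, where $P_m$ is a matrix polynomial in the coordinates $J_m$, with zero column sums and degree at most $d+2k(M+1)$. A statement holds for *generic crowds* if, for every crowd $(A_m^0)$, the set of $P\in\mathcal P$ for which $(A_m^0+P_m)$ is a crowd violating it is Lebesgue null.

This is the notion of prevalence [15, 16]. If a crowd has positive entries, an arbitrarily small random polynomial perturbation of it satisfies the statement almost surely.

**When a Crowd Is Insufficient.** For a nonempty $\mathcal C\subseteq[M]$, let $J(\mathcal C)=\bigcup_{m\in\mathcal C}J_m$ and define the *surplus*
$$
\sigma(\mathcal C)=k(|\mathcal C|-1)-|J(\mathcal C)|. \tag{2}
$$
It counts the label probabilities that $\mathcal C$ supplies at an instance, less the unknowns at that instance.

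**Theorem 2.2 (Non-Identifiability).** *Suppose that every $J_m$ is nonempty and that $\sigma(\mathcal C)\le0$ for all $\mathcal C$. Let $\mathcal I=\emptyset$, and let $(z^\natural,f^\natural)$ have a density bounded away from $0$ and $\infty$ on $Z\times\Delta$. Then, for every crowd in a nonempty $C^1$-open set, there is a second pair $(z',f')$ with such a density for which*
$$W(z'(x))f'(x)=g(x)\quad\text{for all }x,$$
*while the Bayes labels of $f'$ and $f^\natural$ differ with positive probability. If $\sigma(\mathcal C)<0$ for all $\mathcal C$, this holds for generic crowds.*

The proof is in Appendix E. Both models use the same $W$, so revealing $W$ would not help. The harder question is whether a surplus of one can pay for an unknown *function* $W$.

## 3 Proposed Approach

**Intuition: A Crowd-Induced Ruled Set.** Call $\mathcal C$ a *core* if $\sigma(\mathcal C)>0$ and $\sigma(\mathcal C)>\sigma(\mathcal C')$ for every nonempty $\mathcal C'\subsetneq\mathcal C$. Every inclusion-minimal set of positive surplus is a core. Until Proposition 3.8, we keep only the annotators of one core and the factors that affect them. Thus $[M]$ is a core and $J([M])=[d]$.

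Let $\mathbb H$ be the $Mk$-dimensional affine space of vectors whose $M$ blocks each sum to one. Define
$$
L_z=\{W(z)u:\mathbf 1^\top u=1\},\qquad \Sigma=\{W(z)u:z\in Z,\ u\in\Delta\}.
$$
In [1], the non-outliers lie in a single $k$-plane. Here the plane moves with $z$, and the data lie in a ruled set $\Sigma$ of dimension at most $d+k<Mk$.

Learning $\Sigma$ does not by itself separate a change of class from a change of difficulty. For $K=2$ and $W$ affine in one factor, for example, $\Sigma$ can be a doubly ruled quadric. The next lemma shows that such behavior is exceptional.

Call a point *simple* if it lies on $L_z$ for exactly one $z\in Z$. Let $\pi_z$ be the orthogonal projector onto $\operatorname{range}(W(z))^\perp$, and put
$$R_z(u)=[\pi_z\,\partial_1W(z)u,\ \dots,\ \pi_z\,\partial_dW(z)u].$$

**Lemma 3.1 (Rigidity).** *For generic crowds, the following hold.*

*(a) Every line that meets $\Sigma$ in a set of positive length lies in some $L_z$.*

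*(b) $W(z)u$ is simple for almost every $(z,u)\in Z\times\Delta$. For almost every $z$, it is simple for all rational $u$ with $\mathbf 1^\top u=1$.*

*(c) For almost every $z$, the matrix $R_z(\lambda w+\mu w')$ has rank $d$ for all distinct rational $w,w'\in\Delta$ and all $(\lambda,\mu)\in\mathbb C^2\setminus\{0\}$.*

The proof is in Appendix B. Parts (a) and (b) reveal which instances share their confusion matrices. Part (c) makes this grouping stable.

**Proposed Identification Criterion & Analysis.** Within each group, the usual NMF ambiguity remains. A set $F\subseteq\Delta$ satisfies the *sufficiently scattered condition* (SSC) [4] if every $q$ with $q^\top u\ge0$ on $F$ obeys $\mathbf 1^\top q\ge\|q\|$, with equality only for nonnegative multiples of coordinate vectors.

Let $\mathcal W$ be the set of stacks of $M$ column-stochastic $K\times K$ matrices. A stack is *oriented* if, in the sum of its blocks, each diagonal entry is strictly the largest in its column. Orientation only serves to name the classes.

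**Assumption 3.2.** Each $W(z)$, $z\in Z$, is oriented. Given $x\notin\mathcal I$, the pair $(z^\natural(x),f^\natural(x))$ has a density. The support $F_z$ of $f^\natural(x)$, given also $z^\natural(x)=z$, almost surely satisfies the SSC.

The posterior and the factors may be dependent. For $K\ge3$, no anchor points are needed.

**Assumption 3.3.** For almost every $x\in\mathcal I$, we have $g(x)\notin\bigcup_{z\in Z}L_z$.

This is the counterpart of Assumption 3.2 of [1]. The excluded set has measure zero in $\mathbb H$.

**Definition 3.4.** A *factorization* consists of a set $\widehat{\mathcal X}\subseteq\mathcal X$ of positive probability and maps $\widehat W:\widehat{\mathcal X}\to\mathcal W$ and $\widehat f:\widehat{\mathcal X}\to\Delta$ with $g=\widehat W\widehat f$ on $\widehat{\mathcal X}$. It is *admissible* if, after a null set is removed from $\mathcal X$:

- (F1) each $\widehat W(x)$ is oriented and has rank $K$;
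- (F2) if $x\in\widehat{\mathcal X}$ and $g(x')\in\operatorname{range}(\widehat W(x))$, then $x'\in\widehat{\mathcal X}$ and $\widehat W(x')=\widehat W(x)$;
- (F3) given $x\in\widehat{\mathcal X}$ and $\widehat W(x)$, the law of $\widehat f(x)$ almost surely has a density;
- (F4) the support of this law almost surely satisfies the SSC.

It is *maximal* if it has no admissible extension to a set of larger probability.

Our criterion is to find a maximal admissible factorization. It imposes no smoothness, dimension bound or genericity on $\widehat W$.

**Theorem 3.5 (Identifiability).** *For generic crowds, the following holds whenever Assumptions 3.2 and 3.3 do. Maximal admissible factorizations exist, and each of them satisfies*
$$
x\in\widehat{\mathcal X},\qquad \widehat f(x)=f^\natural(x),\qquad \widehat W(x)=W(z^\natural(x))\qquad\text{for almost every }x\notin\mathcal I .
$$

*The SSC can be dropped if items are labeled by two fixed annotators $m\ne m'$ who are conditionally independent given the instance and its class. In that case, replace (F4) by the requirement that $\widehat A_m\operatorname{diag}(\widehat f)\widehat A_{m'}^\top$ equal their joint label distribution, where $\widehat A_m$ is block $m$ of $\widehat W$.*

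The proof is in Appendix C. When every annotator is instance-dependent, Theorems 2.2 and 3.5 together show that one label per item generically identifies the classifier **if and only if some group has positive surplus**. Three cases illustrate this.

- *Shared factors.* If all annotators respond to the same $d\ge1$ factors, exactly $2+\lfloor d/k\rfloor$ annotators are needed. With ten classes, two annotators handle eight factors and three handle seventeen.
- *Private factors.* Suppose there are $d_0$ shared factors and $s\ge1$ private factors per annotator. The condition is $M(k-s)>k+d_0$. A large crowd succeeds if $s<k$, although the number of factors grows with $M$. No crowd suffices if $s\ge k$.
- *No factors.* Positive surplus means $M\ge2$, which is the dichotomy found in [1].

**Estimation.** Suppose a regression method returns $\widehat g$ with $\sup_x\|\widehat g(x)-g(x)\|\le\delta$. Fix $p>1/\sqrt k$ and let $\Delta^p=\{u\in\Delta:\|u\|\le p\}$. At a query instance $x$, solve
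$$
\begin{aligned}
\underset{V\in\mathcal W,\ u\in\Delta}{\text{maximize}}\quad&\det(V^\top V)\\
\text{subject to}\quad&\|Vu-\widehat g(x)\|\le\delta,\\
&\operatorname{dist}(Vw,\widehat g(\mathcal X))\le\delta\quad\text{for all }w\in\operatorname{conv}(\Delta^p\cup\{u\}).
\end{aligned}\tag{3}
$$
Then permute the classes so that the sum of the blocks of $V$ has the largest trace. Call the result $(\widehat W(x),\widehat f(x))$. In words, (3) finds the largest flat piece of the estimated data set that passes through the query.

**Theorem 3.6 (Linear Stability).** *For generic crowds, the following holds. Suppose that Assumption 3.2 holds and that $F_z$ is almost surely convex and contains $\Delta^p$. Then, for almost every $x\notin\mathcal I$ whose simplex $W(z^\natural(x))\Delta$ avoids the closure of $g(\mathcal I)$, there is $C(x)<\infty$ such that*
$$
\|\widehat f(x)-f^\natural(x)\|+\|\widehat W(x)-W(z^\natural(x))\|\le C(x)\,\delta
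$$
*for every $\delta\ge0$, every $\widehat g$ as above, and every solution of (3).*

The proof is in Appendix D. An error of order $\delta$ is also what one incurs by inverting the true confusion matrices at $x$.

**Corollary 3.7 (One Label per Item).** *In Theorem 3.6, let $x$ have a density bounded below on $\mathcal X=[0,1]^D$, and let $g$ be $\beta$-Hölder with $0<\beta\le1$. Let each of $N$ independent items be labeled by one uniformly chosen annotator. Use a histogram estimate $\widehat g$ and $\delta_N=c(\log N/N)^{\beta/(2\beta+D)}$, with $c$ sufficiently large. For all large $N$, with probability at least $1-1/N$, the error is at most $C(x)\delta_N$ at every $x$ covered by the theorem.*

The exponent is the optimal one for Hölder regression from clean labels [19].

Finally, a core can be found without knowing the sets $J_m$. We return to the full crowd and write $g_{\mathcal C}=(g_m)_{m\in\mathcal C}$.

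**Proposition 3.8.** *Let $\mathcal I=\emptyset$ and let $(z^\natural,f^\natural)$ have a density. For generic crowds, the law of $g_{\mathcal C}(x)$ on $\Delta^{|\mathcal C|}$ is singular if some subset of $\mathcal C$ has positive surplus, and has a density otherwise. Hence every minimal group with a singular law is a core.*

The proof is in Appendix E.

## 4 Related Works

The closest work is [1], from which we take the idea of stacking the annotators' label distributions and studying their geometry. At $d=0$, our results require a density, which [1] does not. The SSC and its determinant inequality come from NMF [4, 5] and were applied to label noise in [2, 3]. The set $\Delta^p$ comes from the uniform purity condition of Lin et al. [6]. Criterion (3) is related to their later inscribed-ellipsoid method for a single simplex [20].

Low-dimensional structure in instance-dependent confusions motivates the methods in [7, 8, 9]. Ren [10] identifies a finite mixture of confusion matrices by assuming regions where only one of them is active. Liu, Cheng and Zhang [11] show that three conditionally independent labels are necessary and sufficient when an instance is considered alone. Egami and Shin [12] also use conditional independence to allow unit-dependent errors. These results use joint label distributions, so they do not conflict with Theorem 2.2.

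In econometrics, misclassification is identified through an observed instrument that changes the posterior but not the noise [13]. Lemma 3.1 shows that a crowd can locate such variation without an instrument. The two-label part of Theorem 3.5 then uses the idea of Hui and Walter [14].

Polynomial perturbations and parameter counting come from embedding theory [15, 16]. Lemma 3.1(b) adapts the Fubini argument of Barański, Gutman and Śpiewak [17]. Those results show that a given map can be inverted. Parts (a) and (c) are what allow an unknown map to be recovered from its image. Linear spaces inside submanifolds are a classical subject; see [18].

## 5 Conclusion

We characterized when singly labeled crowd data generically determine the classifier under fully instance-dependent noise. A surplus of one in any group of annotators is enough to recover the classifier and that group's confusion matrices. The recovery is linearly stable and requires no parametric noise model.

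**Limitations.** The results are generic, so they do not certify a particular crowd. The posterior must vary with a density at fixed difficulty, which excludes deterministic labels. The constant $C(x)$ comes from compactness and is not uniform over instances or models. We make no claim about the classifier on the outliers, or about the confusions of annotators outside the core. Problem (3) is nonconvex, and we provide neither an efficient algorithm nor experiments.

# Supplementary Material

## A Notation and Preliminaries

Norms are Euclidean or Frobenius. Sets and maps in the model are Borel. Densities refer to Lebesgue measure on the relevant affine hull. We write $G(z,u)=W(z)u$ for $\mathbf 1^\top u=1$. For $U\subseteq[d]$, let $\Gamma(U)=\{m:J_m\cap U\ne\emptyset\}$.

In Appendices A–D, $[M]$ is a core and $J([M])=[d]$. Restricting to a core leaves polynomials of at least the degree required in Definition 2.1, which is all the proofs use.

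**Lemma A.1.** *Every nonempty $U\subseteq[d]$ satisfies $|U|<k\min\{|\Gamma(U)|,M-1\}$.*

*Proof.* If $\Gamma(U)=[M]$, use $|U|\le d<k(M-1)$. Otherwise $\mathcal C'=[M]\setminus\Gamma(U)$ is a nonempty proper subset, and $J(\mathcal C')$ avoids $U$. Hence
$$|U|\le d-|J(\mathcal C')|=k|\Gamma(U)|-\big(\sigma([M])-\sigma(\mathcal C')\big)<k|\Gamma(U)|.\qquad\square$$

**Lemma A.2.** *Let $\Theta\subseteq\mathbb R^a$ be open and let $\Phi:\Theta\times\mathcal P\to\mathbb R^b$ be $C^1$. Suppose that each $\Phi(\theta,\cdot)$ is affine and onto, and that $a<b$. Then, for almost every $P$, the equation $\Phi(\theta,P)=0$ has no solution.*

*Proof.* The zero set is a $C^1$ manifold of dimension $\dim\mathcal P+a-b<\dim\mathcal P$. Its projection to $\mathcal P$ is therefore null. $\square$

The next lemma is known [5, 6], and we include its short proof.

**Lemma A.3.** *If $F$ satisfies the SSC, $\mathbf 1^\top Q=\mathbf 1^\top$ and $QF\subseteq\Delta$, then $|\det Q|\le1$, with equality only for permutation matrices. Moreover, $\Delta^p$ satisfies the SSC for $p>1/\sqrt k$.*

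*Proof.* The rows $q_i$ of $Q$ satisfy $\|q_i\|\le\mathbf 1^\top q_i$ and $\sum_i\mathbf 1^\top q_i=K$. The Hadamard and AM–GM inequalities give $|\det Q|\le\prod_i\|q_i\|\le1$. Equality forces $\|q_i\|=\mathbf 1^\top q_i=1$, so the rows are distinct coordinate vectors.

Now let $q^\top u\ge0$ on $\Delta^p$. This set contains the inscribed ball of $\Delta$, which has center $\mathbf 1/K$ and radius $1/\sqrt{Kk}$. Nonnegativity on this ball is equivalent to $\mathbf 1^\top q\ge\|q\|$. Under equality, $q^\top u$ vanishes at a point of the ball. That point has norm at most $1/\sqrt k<p$, so it is a local, hence global, minimizer of $q^\top u$ over $\Delta$. Thus $q\ge0$, and $\mathbf 1^\top q=\|q\|$ leaves at most one nonzero entry. $\square$

## B Proof of Lemma 3.1

Fix a base crowd and write $A_m=A_m^0+P_m$. Put $n=d+2k(M+1)+1$. By polynomial interpolation, $P_m$ can take arbitrary values with zero column sums at any $n$ distinct points. If $\mathbf 1^\top u=1$, then $P_m(z)u$ is accordingly an arbitrary vector in $\mathbf 1^\perp$. This supplies the surjectivity required by Lemma A.2.

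**Part (a).** Suppose a line meets $\Sigma$ in positive length but lies in no $L_z$. Then it meets each $L_z$ at most once. A subset of a line with positive length contains arithmetic progressions of every finite length, by continuity of translation in $L^1$. Hence there are $a\in\mathbb H$ and a direction $b\ne0$ with
$$a+tb=W(z^t)u^t,\qquad t=1,\dots,n^{2^d},$$
where $u^t\in\Delta$ and the points $z^t\in Z$ are distinct.

Among any $r^2$ numbers, some $r$ are all equal or all distinct. Applying this to each coordinate in turn gives a set $T$ of $n$ indices on which each coordinate of $z^t$ is constant or injective. Let $U\ne\emptyset$ be the set of injective coordinates. There are finitely many choices of $(T,U)$, so we fix one.

For $m\in\Gamma(U)$, the restrictions $z^t_{J_m}$, $t\in T$, are distinct. Thus
$$A_m(z^t)u^t-a_m-tb_m=0,\qquad m\in\Gamma(U),\ t\in T, \tag{4}$$
is a system of $nk|\Gamma(U)|$ equations whose left side is affine and onto in $P$. The points $z^t$ contribute at most $n|U|+d$ unknowns, and $(a,b)$ contributes $2Mk$.

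If $\Gamma(U)=[M]$, the $u^t$ contribute $nk$ more unknowns. The total is less than $n(|U|+k+1)$, which is at most $nMk$ by Lemma A.1.

Otherwise choose $m\notin\Gamma(U)$. Then $A_m(z^t)$ is one invertible matrix for all $t\in T$, so $u^t$ is affine in $t$. The $u^t$ now contribute only $2k$ unknowns. The total is less than $n(|U|+1)\le nk|\Gamma(U)|$.

In both cases, Lemma A.2 confines $P$ to a null set.

**Part (b).** Fix $z\in Z$ and $u$ with $\mathbf 1^\top u=1$. Suppose $W(z')u'=W(z)u$ with $z'\ne z$, and let $U$ be the set of coordinates where $z'$ and $z$ differ. The blocks $m\in\Gamma(U)$ give $k|\Gamma(U)|$ equations that are onto in $P$.

If $\Gamma(U)=[M]$, there are $|U|+k<Mk$ unknowns. Otherwise, invertibility of a block outside $\Gamma(U)$ gives $u'=u$, leaving $|U|<k|\Gamma(U)|$ unknowns. By Lemma A.2, $W(z)u$ is simple for generic crowds.

The set of $(P,z,u)$ for which such a pair $(z',u')$ exists is a projection of a $\sigma$-compact set, so it is Borel. Fubini's theorem gives both assertions, the second after a countable union over $u$.

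**Part (c).** Fix $z,w,w'$. The values and first derivatives of all $A_m$ at $z$ form an affine function of $P$. It is onto the tuples allowed by the column sums and the sets $J_m$. By Fubini's theorem, it suffices to fix invertible values $A_m(z)$ and prove the claim for almost all derivatives.

Let $H_j$ be the space of vectors whose blocks sum to zero and vanish outside $\Gamma(\{j\})$. Put $S_j=\pi_zH_j$. As the derivatives vary, the maps $B_j=\pi_z\partial_jW(z)$ range freely over $\operatorname{Hom}(\mathbb R^K,S_j)$.

The space $\sum_{j\in U}H_j$ has dimension $k|\Gamma(U)|$. Its intersection with $\operatorname{range}(W(z))$ has dimension $k$ if $\Gamma(U)=[M]$. Otherwise the intersection is zero, because each block is invertible. By Lemma A.1,
$$\dim\sum_{j\in U}S_j=k\min\{|\Gamma(U)|,M-1\}>|U|. \tag{5}$$

Complexify these spaces. A loss of rank means that
$$\sum_{j\in U}v_jB_j(\lambda w+\mu w')=0$$
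for some $v$ with nonempty support $U$. The vector $\lambda w+\mu w'$ is nonzero, since $w$ and $w'$ are linearly independent. For fixed $[v]$ and $[\lambda:\mu]$, the equation therefore imposes $\dim\sum_{j\in U}S_j$ independent linear conditions on $(B_j)$. The pairs $([v],[\lambda:\mu])$ form a variety of dimension $|U|$.

By (5), the bad tuples $(B_j)$ lie in a proper complex algebraic subset, whose real points are null. The rank-loss condition is Borel in $(P,z)$. Fubini's theorem and a countable union over $w,w'$ finish the proof. $\square$

We will use the following consequence.

**Lemma B.1.** *Assume Lemma 3.1(a). If a $k$-plane $L$ contains a simple point $\xi\in L_z$ and meets $\Sigma$ in positive $k$-volume, then $L=L_z$.*

*Proof.* By polar coordinates at $\xi$, a set of directions of positive measure gives lines in $L$ that meet $\Sigma$ in positive length. Each such line lies in some $L_{z'}$ and contains $\xi$, so $z'=z$. These lines span $L$. $\square$

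## C Proof of Theorem 3.5

Fix a crowd satisfying Lemma 3.1. Write $\mathcal X^\natural=\mathcal X\setminus\mathcal I$ and $W^\natural(x)=W(z^\natural(x))$. After removing a null set, $g(x)$ is simple for all $x\in\mathcal X^\natural$, and Assumption 3.3 holds for all $x\in\mathcal I$.

**Step 1: The ground truth is admissible.** Condition (F1) is assumed. Suppose $g(x')\in\operatorname{range}(W^\natural(x))$. Then $g(x')\in L_{z^\natural(x)}$, so $x'\notin\mathcal I$, and simplicity gives $z^\natural(x')=z^\natural(x)$. This proves (F2). It also shows that $W^\natural$ and $z^\natural$ have the same level sets.

On a standard Borel space, a Borel union of level sets of a Borel map belongs to the $\sigma$-algebra that the map generates (Blackwell's theorem). Conditioning on $W^\natural$ is therefore the same as conditioning on $z^\natural$. Assumption 3.2 now gives (F3) and (F4).

**Step 2: The planes agree.** Take any admissible factorization. For $V\in\mathcal W$, let $E_V=\{u\in\Delta:Vu\in\Sigma\}$. On $\mathcal X^\natural\cap\widehat{\mathcal X}$ we have $\widehat f(x)\in E_{\widehat W(x)}$. By (F3), the probability that this happens while $E_{\widehat W(x)}$ is null is zero.

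So, for almost every $x$ in the intersection, the plane of $\widehat W(x)$ meets $\Sigma$ in positive volume. It also contains the simple point $g(x)$. Lemma B.1 gives
$$\operatorname{range}(\widehat W(x))=\operatorname{range}(W^\natural(x)).$$
We remove the exceptional null set.

**Step 3: The factors agree.** Let $x\in\mathcal X^\natural\cap\widehat{\mathcal X}$. By (F2), the level sets of $\widehat W$ and of $W^\natural$ through $x$ both equal
$$\{x':g(x')\in\operatorname{range}(W^\natural(x))\}.$$
Thus the intersection is a union of common level sets, and the two conditionings agree on it.

On each common level set, $\widehat W=W^\natural Q^{-1}$ and $\widehat f=Qf^\natural$ for a single invertible $Q$ with $\mathbf 1^\top Q=\mathbf 1^\top$. Lemma A.3, applied to the two conditional supports, gives $|\det Q|\le1$ and $|\det Q^{-1}|\le1$. So $Q$ is a permutation matrix, and orientation forces $Q=I$.

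In the two-label version, the ground truth satisfies the replacement for (F4) by conditional independence. Canceling the invertible matrices $A_m$ and $A_{m'}$ gives
$$\operatorname{diag}(Qu)=Q\operatorname{diag}(u)Q^\top$$
for $u$ in a subset of $\Delta$ of positive measure. By linearity, this holds for all $u$. Taking coordinate vectors shows that each column $q$ of $Q$ satisfies $\operatorname{diag}(q)=qq^\top$. Since $\mathbf 1^\top q=1$, it is a coordinate vector. Again $Q$ is a permutation matrix, and hence $Q=I$.

**Step 4: Maximality.** Extend the factorization by the ground truth on $\mathcal X^\natural\setminus\widehat{\mathcal X}$. By Step 3 and (F2), this adds whole level sets of $W^\natural$ and preserves admissibility. For a maximal factorization, the added set must therefore be null.

For existence, start from the ground truth and repeatedly choose an admissible extension that gains at least half of the supremal possible gain in probability. By (F2), each extension adds whole level sets, so the increasing union is admissible. The gains tend to zero, so the union is maximal. $\square$

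## D Proofs of Theorem 3.6 and Corollary 3.7

Fix a crowd satisfying Lemma 3.1, and let $\mathcal O$ be the closure of $g(\mathcal I)$. Write
$$z=z^\natural(x),\qquad f=f^\natural(x),\qquad W=W(z),\qquad \xi=Wf,$$
and $W'[v]=\sum_jv_j\partial_jW(z)$. For almost every $x\notin\mathcal I$:

- $\xi$ is simple, and the rational-point statements of Lemma 3.1(b) and (c) hold at $z$.
- $R_z(f)$ has rank $d$, since by (c) some maximal minor of $R_z$ is a nonzero polynomial on $\Delta$.
- $F_z$ is convex and contains $\Delta^p\cup\{f\}$.
- $WF_z\subseteq\overline{g(\mathcal X)}$, since the law of $(z^\natural,f^\natural)$ is carried by the closed set $G^{-1}(\overline{g(\mathcal X)})$.

Fix such an $x$ with $W\Delta\cap\mathcal O=\emptyset$. Then $(W,f)$ is feasible for (3), and the feasible set is compact. Every solution $(V,u)$ satisfies
$$
\det(V^\top V)\ge\det(W^\top W),\qquad\|Vu-\xi\|\le2\delta,\qquad\operatorname{dist}(Vw,\Sigma\cup\mathcal O)\le2\delta \tag{6}
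$$
for all $w\in\operatorname{conv}(\Delta^p\cup\{u\})$.

Suppose no $C(x)$ exists. Then there are tolerances $\delta_\nu$ and corresponding outputs $(V_\nu,u_\nu)$ with
$$\|V_\nu-W\|+\|u_\nu-f\|>\nu\delta_\nu. \tag{7}$$
The left side is bounded, so $\delta_\nu\to0$. Pass to a subsequence with $(V_\nu,u_\nu)\to(V,u)$.

**Step 1: The limit is correct.** By (6), $V$ has rank $K$. The $k$-dimensional convex body $\mathcal B=V\operatorname{conv}(\Delta^p\cup\{u\})$ contains $\xi$ and lies in $\Sigma\cup\mathcal O$. Near $\xi$ it avoids $\mathcal O$, so Lemma B.1 gives $\mathcal B\subseteq L_z$.

We claim that $\mathcal B\subseteq W\Delta$. Otherwise some segment in $\mathcal B$ starting at $\xi$ leaves $W\Delta$, and just after leaving it still avoids $\mathcal O$. The set $\mathcal B\setminus(W\Delta\cup\mathcal O)$ is then nonempty and open in $\mathcal B$. It therefore contains a point $Ww$ with $w$ rational. This point is simple and belongs to $\Sigma$, which forces $w\in\Delta$, a contradiction.

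Hence $V=WQ$ with $\mathbf 1^\top Q=\mathbf 1^\top$, $Q\Delta^p\subseteq\Delta$ and $|\det Q|\ge1$. By Lemma A.3, $Q$ is a permutation matrix. Trace maximality passes to the limit, so orientation gives $Q=I$. Thus $(V,u)=(W,f)$.

**Step 2: Rescaling.** Put $\rho_\nu=\|V_\nu-W\|$. By (6), $\|W(u_\nu-f)\|\le\rho_\nu+2\delta_\nu$. Since $W$ has full column rank, (7) implies that $\rho_\nu>0$ eventually and that $\delta_\nu/\rho_\nu\to0$. Along a subsequence,
$$(V_\nu-W)/\rho_\nu\to E,\qquad\|E\|=1.$$
Applying $\pi_z$ to $(V_\nu u_\nu-\xi)/\rho_\nu$ and taking limits gives
$$\pi_zEf=0. \tag{8}$$

Fix a rational $w\in\Delta^p$. Since $Ww\notin\mathcal O$, for large $\nu$ there is $(z_\nu,w_\nu)\in Z\times\Delta$ with
$$G(z_\nu,w_\nu)=V_\nu w+O(\delta_\nu)=G(z,w)+\rho_\nu Ew+o(\rho_\nu).$$
Simplicity of $Ww$ and compactness give $(z_\nu,w_\nu)\to(z,w)$. The differential of $G$ at $(z,w)$ is injective, because $R_z(w)$ has rank $d$. Hence $(z_\nu-z,\,w_\nu-w)/\rho_\nu$ is bounded. Any limit point $(v(w),\phi(w))$ satisfies
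$$
Ew=W'[v(w)]\,w+W\phi(w),\qquad \mathbf 1^\top\phi(w)=0,\qquad \phi_i(w)\ge0\ \text{ if }w_i=0. \tag{9}
$$

**Step 3: The plane does not move.** We first show that $v(w)$ does not depend on $w$. Take distinct rational $w,w'\in\Delta^p$ and put $\omega=\lambda w+\mu w'$. By (9), the equation
$$R_z(\omega)v=\pi_zE\omega \tag{10}$$
is solvable at every rational point of the segment $[w,w']$. The minors of order $d+1$ of $[R_z(\omega),\pi_zE\omega]$ are thus homogeneous polynomials in $(\lambda,\mu)$ with infinitely many projective zeros. They vanish identically.

By Lemma 3.1(c), equation (10) then has a unique solution for every $[\lambda:\mu]$ in the complex projective line. This solution is holomorphic by Cramer's rule, so it is constant by Liouville's theorem. Therefore $v(w)=v(w')$.

Call the common value $v$. The rational points of $\Delta^p$ span $\mathbb R^K$, so (9) gives
$$E=W'[v]+WB,\qquad \mathbf 1^\top B=0,\qquad Bw=\phi(w).$$
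Now (8) reads $R_z(f)v=0$. Hence $v=0$ and $E=WB$.

**Step 4: The simplex does not move.** We have
$$\det(V_\nu^\top V_\nu)=\det(W^\top W)\big(1+2\rho_\nu\operatorname{tr}B+o(\rho_\nu)\big),$$
so (6) gives $\operatorname{tr}B\ge0$.

Let $c_i$ be the center of the facet $\{w\in\Delta:w_i=0\}$. It is rational and has norm $1/\sqrt k<p$. By (9), $(Bc_i)_i\ge0$. On the other hand,
$$\sum_i(Bc_i)_i=\frac1k\sum_i\sum_{l\ne i}B_{il}=-\frac{\operatorname{tr}B}{k}\le0 .$$
Thus $(Bc_i)_i=0$ for every $i$.

By (9) and continuity, $w\mapsto(Bw)_i$ is nonnegative on a neighborhood of $c_i$ in its facet. It vanishes at $c_i$, so it vanishes on the whole facet. Hence $B$ is diagonal, and $\mathbf 1^\top B=0$ gives $B=0$. This contradicts $\|E\|=1$ and proves Theorem 3.6. $\square$

**Proof of Corollary 3.7.** Partition $[0,1]^D$ into cubes of side $h\asymp(\log N/N)^{1/(2\beta+D)}$. In each cube, average each annotator's one-hot labels. By Chernoff's bound, with probability at least $1-1/(2N)$ for large $N$, every annotator has at least a constant multiple of $Nh^D$ labels in every cube.

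Conditional on the instances and assignments, Hoeffding's inequality and a union bound give a stochastic error of $O(\sqrt{\log N/(Nh^D)})$, with probability at least $1-1/(2N)$. The bias is $O(h^\beta)$. So $\sup_x\|\widehat g(x)-g(x)\|\le\delta_N$, and Theorem 3.6 applies. $\square$

## E Proofs of Theorem 2.2 and Proposition 3.8

Here $[M]$ is the full crowd.

**The rank of the Jacobian.** Fix $(z,u)$. The Jacobian of $G$ has $k$ rows per annotator, $d$ factor columns and $k$ posterior columns. The block of annotator $m$ consists of the vectors $\partial_jA_m(z)u$ for $j\in J_m$ and the restriction of $A_m(z)$ to $\mathbf 1^\perp$. These entries can be prescribed freely, and independently of the value $A_m(z)u$.

A matrix with free entries in prescribed positions has generic rank equal to the size of a maximum matching of rows to columns through those positions. A set of rows belonging to the annotators $\mathcal C$ has at most $k|\mathcal C|$ elements. It reaches $|J(\mathcal C)|$ factor columns and all $k$ posterior columns. Hall's theorem and its deficiency form give two facts.

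1. If every surplus is at most $0$, the Jacobian generically has rank $Mk$.
2. If every surplus is negative, then $k|\mathcal C|-|J(\mathcal C)|\le k-1$ for all $\mathcal C$. The factor columns alone then generically have rank at least $Mk-k+1$.

**Proof of Proposition 3.8.** Suppose $\mathcal C'\subseteq\mathcal C$ has positive surplus. Then $g_{\mathcal C'}$ takes values in a $C^1$ image of dimension at most $|J(\mathcal C')|+k<k|\mathcal C'|$. So the law of $g_{\mathcal C}$ is singular.

Otherwise, apply fact 1 to $\mathcal C$. By Fubini's theorem, for generic crowds the corresponding part of $G$ is a submersion at almost every $(z,u)$. Preimages of null sets under a submersion are null, so $g_{\mathcal C}$ has a density. $\square$

**Proof of Theorem 2.2.** It suffices to find interior points $\theta=(z,u)$ and $\theta'=(z',u')$ of $Z\times\Delta$ such that:

- $G(\theta)=G(\theta')$;
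- $G$ is a submersion at both points;
- no class is maximal in both $u$ and $u'$.

Indeed, $G$ is a coordinate projection in suitable charts around each point. So there are small disjoint neighborhoods of $\theta$ and $\theta'$ and a bi-Lipschitz diffeomorphism between them that preserves $G$. Let $\tau$ exchange these neighborhoods and fix all other points. Then $\tau(z^\natural(x),f^\natural(x))$ has a density bounded away from $0$ and $\infty$, and it produces the same $g$. Its Bayes label differs on both neighborhoods.

*Nonpositive surpluses.* Put $\bar u=\mathbf 1/K$ and $\bar A=\frac12(I+\bar u\mathbf 1^\top)$. Fix interior points $z,z'$ that differ in every coordinate. Choose $u,u'$ close to $\bar u$ with different unique maximal classes.

Since each $J_m$ is nonempty, the values and derivatives of $A_m$ can be prescribed independently at $z$ and $z'$. Require
$$A_m(z)u=A_m(z')u'=\bar u.$$
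By fact 1, we may choose the remaining entries arbitrarily close to those of the constant map $\bar A$, so that both Jacobians have rank $Mk$.

Interpolation by bump functions gives a crowd close to $\bar A$. Its matrices are positive and invertible, and every group of its annotators is oriented. For any sufficiently $C^1$-close crowd, keep $\theta$ and adjust $\theta'$ by the implicit function theorem. The three properties persist, which gives the required open set.

*Negative surpluses.* Fix an interior point $(z,\bar u)$ and a generic crowd. By fact 1, the kernel of the Jacobian has dimension $d+k-Mk$. By fact 2, the kernel vectors with zero posterior component form a space of smaller dimension. So the kernel contains some $(v,\phi)$ with $\phi\ne0$.

The level set of $G$ through $(z,\bar u)$ is locally a $C^1$ manifold, so it contains a curve tangent to $(v,\phi)$. Take $\theta$ and $\theta'$ on this curve, with posteriors $\bar u\pm t\phi+o(t)$. For small $t>0$, both are submersion points. The maximal classes of the first posterior maximize $\phi_i$, and those of the second minimize it. These sets are disjoint, because $\phi\ne0$ and $\mathbf 1^\top\phi=0$. $\square$
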